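\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MI}{\operatorname{inf\!o}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Limits of Triangle Clustering for Sparse Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first subquadratic algorithms for uniformly sparse matrix multiplication in the low-bandwidth model rest on a clustering lemma. Suppose that a tripartite graph has $n$ nodes per part, degree at most $d$ between any two parts, and at least $d^{2-\eps}n$ triangles. Then some \emph{cluster}, a set with at most $d$ nodes per part, contains $\Omega(d^{3-4\eps})$ triangles. Random graphs show that the coefficient $4$ cannot go below $3$.

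We show that neither number is the truth: the optimal coefficient lies between $7/2$ and $27/7$. For every fixed $0<\eps\le 1/3$, large $d$, and $n\ge d^{1+3\eps}$, we use the triality of a hyperbolic quadric to construct instances in which every cluster has $O(d^{3-7\eps/2})$ triangles. In these instances the coefficient $4$ is exactly right for clusters with two parts inside one neighborhood, which is the kind that the known proofs find. On the other hand, every instance has a cluster with $d^{3-27\eps/7-o(1)}$ triangles. If the neighborhood clusters only reach the coefficient $4$, we get $d^{3-7\eps/2-o(1)}$, which matches our construction.
\end{abstract}

\section{Introduction}

We study how well the triangles of a bounded-degree graph can be packed into small sets of nodes. Gupta, Hirvonen, Korhonen, Studen\'y, and Suomela~\cite{GHKSS} used such packings to multiply matrices with $d$ non-zeros per row and column in $O(d^{1.907})$ communication rounds, beating the trivial $O(d^2)$. Their key lemma says that a graph with many triangles always has a dense cluster. In this work we ask how far this lemma can be strengthened. One might expect random graphs to be the hardest to cluster. We give an \emph{explicit algebraic graph that is polynomially harder}, and we also show that the lemma has room for a polynomial improvement.

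\subsection{Setting: triangles and clusters}

An \emph{instance} is a tripartite graph with parts $I$, $J$, and $K$ of size $n$, in which every node has at most $d$ neighbors in each of the other parts. In matrix terms, the $I$--$J$ and $J$--$K$ edges mark the possible non-zeros of the two factors, and the $I$--$K$ edges mark the requested entries of the product. A triangle is then one elementary product that contributes to the output. For a collection $\TT$ of triangles, $G(\TT)$ is the graph formed by their edges.

\begin{definition}
A \emph{cluster} is a set with at most $d$ nodes in each part. It is \emph{anchored} if there is a node $v$ that is adjacent in $G(\TT)$ to all nodes of the cluster outside the part of $v$.
\end{definition}

In~\cite{GHKSS} clusters are padded to exactly $d$ nodes per part; this does not affect the largest number of triangles in a cluster.

Let the \emph{clustering exponent} $c^*$ be the infimum of all $c$ with the following property: for every $\eps>0$ and all large $d$, any collection $\TT$ with $|\TT|\ge d^{2-\eps}n$ has at least $d^{3-c\eps}$ of its triangles inside one cluster.

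\subsection{Two-phase algorithms}

In the supported low-bandwidth model, $n$ computers know the instance in advance, and each of them can exchange $O(\log n)$ bits per round. The algorithms of~\cite{GHKSS,GKSSV} have two phases. The first phase runs through $L$ \emph{layers}. A layer consists of at most $n/d$ disjoint clusters, which are handled in parallel by a dense algorithm in $O(d^\lambda)$ rounds; for semirings these papers use $\lambda=4/3$. The second phase handles the set $\TT'$ of remaining triangles one by one. We define the \emph{cost} of such a schedule as
\[
Ld^{\lambda}+|\TT'|/n,
\]
which assumes perfect load balancing in the second phase.

\subsection{Contributions and prior work}

The clustering lemma of~\cite{GHKSS} finds $d^{3-4\eps}/24$ triangles in one cluster, so $c^*\le4$. The proof takes the neighborhood of a node and adds the $d$ best nodes of the third part, and hence the cluster is anchored. The same construction, with the same fourth power, appeared earlier in the work of Gupta, Roughgarden, and Seshadhri~\cite{GRS} on triangle-dense graphs. In the other direction, for small $\eps$ the clusters of a random graph of edge density $\Theta(d^{-\eps})$ have $O(d^{3-3\eps})$ triangles, so $c^*\ge3$. We are not aware of any earlier improvement on $3\le c^*\le4$.

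The lemma was reused with the same exponent in~\cite{GKSSV}, where a better second phase gives $O(d^{1.867})$ rounds for semirings and $O(d^{1.832})$ for fields. The approach was adapted to the MPC model in~\cite{JDCG}. Recently Gupta, Suomela, and Vahidi~\cite{GSV} reached $O(d^{3/2})$ rounds by a different method, which bounds only two of the three sides of a subproblem. They remark, without quantifying it, that the older strategy faces barriers. Their result does not bound $c^*$.

Our main result is the following construction.

\begin{theorem}\label{thm:lower}
Fix $0<\eps\le1/3$. For all large $d$ and all $n\ge d^{1+3\eps}$ there is an instance with at least $d^{2-\eps}n$ triangles in which
\begin{enumerate}
\item every cluster contains $O(d^{3-7\eps/2})$ triangles, and
\item every anchored cluster contains $O(d^{3-4\eps})$ triangles.
\end{enumerate}
\end{theorem}

Thus, for $\eps\le1/3$, the analysis of anchored clusters in~\cite{GHKSS} is optimal up to a constant factor. Nevertheless, one can do better with other clusters.

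\begin{theorem}\label{thm:upper}
Fix $\eps>0$ and let $d\to\infty$. If $|\TT|\ge d^{2-\eps}n$, then some cluster contains at least $d^{3-27\eps/7-o(1)}$ triangles of $\TT$.
\end{theorem}

Together these give
\[
7/2\;\le\; c^*\;\le\; 27/7\;<\;3.858 .
\]
We do not determine $c^*$. We do obtain the exact answer for instances that are extremal for anchored clusters. It is the case $\eta=0$ of the following trade-off, which is tight for $\eps\le1/3$ by Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:trade}
Fix $\eps>0$ and $0\le\eta\le1/7$, and let $d\to\infty$. Assume that $|\TT|\ge d^{2-\eps}n$ and that every anchored cluster contains at most $d^{3-(4-\eta)\eps+o(1)}$ triangles of $\TT$. Then some cluster contains at least $d^{3-(7+5\eta)\eps/2-o(1)}$ of them.
\end{theorem}

Finally, Theorem~\ref{thm:lower} limits what any choice of clusters can do for the two-phase approach.

\begin{corollary}\label{cor:barrier}
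Fix $1\le\lambda<2$. For all large $d$ and all $n\ge d^2$ there is an instance on which every two-phase schedule has cost $\Omega(d^{(10+2\lambda)/7})$.
\end{corollary}

For $\lambda=4/3$ the exponent is $38/21>1.809$, to be compared with $1.867$ in~\cite{GKSSV}. Even an ideal dense algorithm with $\lambda=1$ leaves $12/7>1.714$, well above the exponent $3/2$ of~\cite{GSV}. The corollary is a statement about these schedules only; it is not a lower bound for arbitrary algorithms.

\subsection{Open questions}

\begin{enumerate}
\item Is $c^*=7/2$?
\item A single neighborhood gives a cluster with $d^{2-\eps}$ triangles. What is the smallest $\eps$ at which no polynomial improvement over this can be guaranteed?
\end{enumerate}

\section{Proof overview and key ideas}

\subsection{The triality graph}

Let $q\ge5$ be a prime, and equip $\mathbb{F}_q^8$ with the quadratic form $\xi_1\xi_2+\xi_3\xi_4+\xi_5\xi_6+\xi_7\xi_8$ and the associated orthogonality relation $\perp$. The words \emph{point}, \emph{line}, \emph{plane}, and \emph{solid} always mean subspaces of dimension $1$, $2$, $3$, and $4$ on which the form vanishes.

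The following facts are classical~\cite{Tits,Cameron}. The solids are the maximal subspaces on which the form vanishes. They fall into two families, and two solids are in the same family if and only if their intersection has even dimension. A plane lies in exactly one solid of each family, and a line lies in exactly $q+1$ solids of each family.

\begin{definition}
The parts of the \emph{triality graph} $\Gamma$ are the set $I$ of points and the two families $J$ and $K$ of solids. A point is adjacent to the solids that contain it. Two solids are adjacent if they meet in a plane.
\end{definition}

Put $\Delta=q^3+q^2+q+1\le\frac54q^3$. We use the following standard properties.
\begin{itemize}
\item[(G1)] Each part has $(q^3+1)\Delta$ nodes, and the part-preserving automorphisms are transitive on it. Every permutation of the three parts is induced by an automorphism (\emph{triality}).
\item[(G2)] The neighborhood of a node induces the point--plane incidence graph of the projective space $\mathrm{PG}(3,q)$. Hence a node has $\Delta$ neighbors in each other part, and an edge lies in $q^2+q+1$ triangles.
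\item[(G3)] Two distinct nodes of one part have at most $q+1$ common neighbors in each other part.
\end{itemize}
The incidence matrix of $\mathrm{PG}(3,q)$ has singular values $q^2+q+1$ and $q$. The expander mixing lemma~\cite{Haemers} therefore gives:

\begin{observation}\label{obs:mixing}
Any $a$ points and $a'$ planes of $\mathrm{PG}(3,q)$ have at most $aa'/q+q\sqrt{aa'}$ incidences.
\end{observation}

We view $\Gamma$ as an instance with $d=\Delta\approx q^3$ and $d^{-\eps}\approx1/q$. The clustering lemma promises a cluster with $\Omega(q^5)$ triangles, and a random graph with these parameters has clusters with $\Omega(q^6)$. We will see that the truth for $\Gamma$ is $\Theta(q^{11/2})$.

\subsection{A large cluster in the triality graph}

The following example explains the exponent $11/2$, and it is the model for the proof of Theorem~\ref{thm:trade}.

\begin{observation}\label{obs:example}
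The graph $\Gamma$ has a cluster with $\Omega(q^{11/2})$ triangles.
\end{observation}

\begin{proof}
Fix a line $\ell_0$. Select $\lfloor\sqrt q\rfloor$ points on it, and equally many solids through it from each family. These nodes induce a complete tripartite graph with at most $q$ edges between any two parts. Let the cluster consist of all nodes that form a triangle with one of these edges. It has at most $q(q^2+q+1)\le\Delta$ nodes per part.

Choose a selected triangle $x'y'z'$ and a line $\ell\ne\ell_0$ with $x'\subset\ell\subset y'\cap z'$. Then choose a point $x\ne x'$ on $\ell$, and solids $y\in J\setminus\{y'\}$ and $z\in K\setminus\{z'\}$ through $\ell$. There are $\lfloor\sqrt q\rfloor^3\cdot q\cdot q^3$ choices, and each gives a triangle $xyz$ of the cluster. This triangle determines the choices, since $y'\cap z'=\ell_0+x$, $\ell=y\cap y'$, and $x'=\ell\cap\ell_0$.
\end{proof}

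\subsection{High-level idea}

\paragraph{No cluster of $\Gamma$ is larger.}
We first set aside the edges that lie in the neighborhood of a \emph{hub}, a node with very many neighbors in the cluster. There are $O(\sqrt q)$ hubs, and each accounts for $O(q^5)$ triangles. The main step is to show that only $O(q^{9/2})$ edges remain. The reason is that a point can be recovered, up to two candidates, from six suitably random points orthogonal to it. This limits the number of triples of points that share a solid, in the spirit of K\H{o}v\'ari, S\'os, and Tur\'an~\cite{KST}. See Section~\ref{sec:gamma}.

\paragraph{The example can be imitated.}
The triangles $xyz$ and $x'y'z'$ above are opposite faces of an octahedron. In Section~\ref{sec:oct} we show that an instance without good anchored clusters has many octahedra, with nearly the same statistics as in $\Gamma$. In Section~\ref{sec:cluster} we find a substitute for the line $\ell_0$, select a few nodes near it at random, and collect the faces opposite to the selected triangles.

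\section{Bounding the clusters of the triality graph}\label{sec:gamma}

Throughout this section, $X\subseteq I$, $Y\subseteq J$, and $Z\subseteq K$ are sets of at most $\Delta$ nodes of $\Gamma$. All implied constants are absolute.

\begin{lemma}\label{lem:gamma}
The set $X\cup Y\cup Z$ contains $O(q^{11/2})$ triangles.
\end{lemma}

\subsection{Handling the hubs}

\begin{lemma}\label{lem:rich}
The nodes of $I$ that have at least $2q^2$ neighbors in $Y$ send at most $2\Delta$ edges to $Y$ in total. The same holds for any other two parts.
\end{lemma}

\begin{proof}
Suppose that $k$ such nodes send $e$ edges, so $k\le e/(2q^2)$. Count the pairs of these edges that share a node of $Y$. By Cauchy--Schwarz and (G3),
\[
e^2/\Delta\le e+k^2(q+1)\le e+e^2/(2\Delta).\qedhere
\]
\end{proof}

A node of $\Gamma$ is a \emph{hub} if it has more than $q^{5/2}$ neighbors in one of $X$, $Y$, $Z$. By Lemma~\ref{lem:rich} there are $O(\sqrt q)$ hubs. An edge inside $X\cup Y\cup Z$ is \emph{light} if no hub is adjacent to both of its endpoints.

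\begin{lemma}\label{lem:hubs}
Only $O(q^{11/2})$ triangles in $X\cup Y\cup Z$ have an edge that is not light.
\end{lemma}

\begin{proof}
Fix a hub $v$, say in $I$, and count the triangles $xyz$ with $x\in X$ and with $y$ and $z$ adjacent to $v$. The node $x=v$ is in at most $\Delta(q^2+q+1)$ of them. By (G3), any other $x$ is in at most $(q+1)^2$. This gives $O(q^5)$ triangles per hub.
\end{proof}

\subsection{Splitting the light edges into blocks}

\begin{lemma}\label{lem:light}
There are $O(q^{9/2})$ light edges.
\end{lemma}

By triality it is enough to count the light edges between $X$ and $Y$. Let $\gamma>0$ be a small absolute constant, and put $M_1=\lceil q^{3/2}/\gamma\rceil$ and $M_2=\lceil M_1/\gamma\rceil$.

For each solid $y\in Y$, consider the points joined to it by light edges. As long as $M_1$ of them lie in a plane, remove $M_1$ such points as a \emph{planar block}. Then split the rest into \emph{spatial blocks} of size $M_2$, leaving fewer than $M_2$ points over. Lemma~\ref{lem:light} follows if there are fewer than $\Delta$ blocks of each kind in total.

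Assume for a contradiction that there are $N\ge\Delta$ blocks of one kind. From now on we consider only these, and $M$ denotes their size. A block $B$ comes from a solid $y(B)\in Y$. Its span $\langle B\rangle$ is a plane in the planar case and equals $y(B)$ in the spatial case. We have:
\begin{itemize}
\item[(B1)] A proper subspace of $\langle B\rangle$ contains at most $\gamma M$ points of $B$. Indeed, it contains at most $q+1$ in the planar case and fewer than $M_1$ in the spatial case.
\item[(B2)] Three points that span a plane lie in at most one block. Indeed, the plane determines $y(B)$, and the blocks of one solid are disjoint.
\end{itemize}

Choose a block $B$ uniformly at random, and then three independent uniform points $p,u,u'\in B$. Define
\[
\alpha(p)=\max_{\ell}\ \Pr[\,u\perp\ell\mid p\,],
\]
where $\ell$ ranges over the lines through $p$. The next lemma is the only place where we use that the edges are light.

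\begin{lemma}\label{lem:alpha}
We have $\E[\alpha(p)]\le5\gamma$.
\end{lemma}

\begin{proof}
Let $\ell(p)$ be a line that attains the maximum. If $\ell(p)$ is not orthogonal to all of $\langle B\rangle$, then by (B1) we have $u\perp\ell(p)$ with probability at most $\gamma$, given $p$ and $B$. Otherwise the form vanishes on $\langle B\rangle+\ell(p)$. Then either $\ell(p)\subset y(B)$, or $B$ is planar and $\ell(p)$ lies in the solid $z(B)\in K$ through $\langle B\rangle$. It suffices to show that this happens for at most $4\gamma MN$ of the $MN$ pairs $(p,B)$ with $p\in B$.

A line lies in $q+1$ solids of $J$, so at most $(q+1)\Delta$ pairs have $\ell(p)\subset y(B)$.

For the second possibility, note that $z(B)$ is adjacent to both $p$ and $y(B)$, so it is not a hub. For a non-hub $z\in K$, let $a_z\le q^{5/2}$ be the number of points $p$ with $\ell(p)\subset z$, and let $N_z$ be the number of blocks with $z(B)=z$. Then $\sum_z a_z\le(q+1)\Delta$ and $\sum_zN_z\le N$. Blocks that span the same plane are disjoint, so distinct pairs $(p,B)$ give distinct point--plane incidences in $z$. By Observation~\ref{obs:mixing} and Cauchy--Schwarz, the number of pairs is at most
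\[
\sum_z\Bigl(\frac{a_zN_z}{q}+q\sqrt{a_zN_z}\Bigr)\le q^{3/2}N+q\sqrt{(q+1)\Delta N}.
\]
As $\Delta\le N$, the two possibilities together give at most $4q^{3/2}N\le4\gamma MN$ pairs.
\end{proof}

\subsection{Recovering a point}

Given $p$, we generate six points $u_1,\dots,u_6$ in one of two ways. In the \emph{first experiment} they are six independent samples of $u$ conditioned on $p$. In the \emph{second experiment} they are three independent samples of the pair $(u,u')$ conditioned on $p$. In both cases each sample uses a fresh uniform block through $p$.

\begin{lemma}\label{lem:recover}
Let $V$ be the span of $u_1,\dots,u_6$. In both experiments, $V^\perp$ contains $p$, and with probability $1-O(\sqrt\gamma)$ it contains at most two points.
\end{lemma}

\begin{proof}
Each $u_i$ shares a solid with $p$, so $p\subset V^\perp$. We show that the following hold with the required probability:
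\begin{enumerate}
\item[(i)] $p\subset V$ or $\dim V=6$;
\item[(ii)] no line through $p$ is orthogonal to $V$.
\end{enumerate}
This is enough. If $p\subset V$, then a second point of $V^\perp$ would span a line with $p$, against (ii). If $\dim V=6$, then $V^\perp$ has dimension two, and by (ii) the form does not vanish on it. So it contains at most two points.

For (i), reveal the blocks and then the points one at a time. If the span of $u_1,\dots,u_{i-1}$ does not contain $p$, it meets the span of the block of $u_i$ in a proper subspace. By (B1), it then contains $u_i$ with probability at most $\gamma$. Hence (i) fails with probability at most $6\gamma$.

For (ii), fix $p$ and write $\alpha=\alpha(p)$.

\emph{First experiment.} Let $R_i$ be the span of $p$ and of all lines through $p$ that are orthogonal to $u_1,\dots,u_i$. We have $R_0\subseteq p^\perp$, so $\dim R_0\le7$. If $R_{i-1}\ne p$, pick one of the lines that define it. With probability at least $1-\alpha$ this line is not orthogonal to $u_i$, and then $\dim R_i<\dim R_{i-1}$. Hence $R_6=p$ except with probability $6\alpha$.

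\emph{Second experiment.} Let $y_i\in J$ be the solid of the $i$th block. By (B1), the points $p,u_{2i-1},u_{2i}$ span a plane except with probability $2\gamma$. If they do, let $z_i\in K$ be the other solid through this plane. If they do not, $z_i$ is undefined and adjacent to nothing. A fixed line through $p$ lies in $y_i$ with probability at most $\alpha$, since it is then orthogonal to $u_{2i}$. The same holds for $z_i$. In particular, $z_2=z_3$ with probability at most $\alpha$.

Let $\beta$ be the probability that $y_1$ is adjacent to $z_2$. By Cauchy--Schwarz, $y_1$ is adjacent to both $z_2$ and $z_3$ with probability at least $\beta^2$. In that event, either $z_2=z_3$, or the two planes $y_1\cap z_2$ and $y_1\cap z_3$ meet in the line $z_2\cap z_3$. This line passes through $p$ and is independent of $y_1$. Hence $\beta^2\le2\alpha$.

So, except with probability $4\gamma+2\sqrt{2\alpha}$, the solids $z_1$ and $z_2$ are defined and $y_1\cap z_2=y_2\cap z_1=p$. This also implies $y_1\ne y_2$ and $z_1\ne z_2$. A line through $p$ that is orthogonal to $u_1,\dots,u_4$ lies in $y_1$ or $z_1$, and also in $y_2$ or $z_2$. It must therefore be $y_1\cap y_2$ or $z_1\cap z_2$. The point $u_5$ is orthogonal to one of these two lines with probability at most $2\alpha$.

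In both experiments we finish by averaging over $p$, using Lemma~\ref{lem:alpha} and concavity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Choose $\gamma<1/40$ so that the failure probability in Lemma~\ref{lem:recover} is at most $10^{-5}$. For a random variable $A$, write $\mu(A)$ for the probability of the value that it takes.

Let $(U,k)$ be either $(u,6)$ or $((u,u'),3)$. Call the pair $(p,U)$ \emph{bad} if
\[
\mu(p,U)<\tfrac1{10}\,\mu(U)\,\mu(p)^{1-1/k}.
\]
Take $k$ independent samples $U_1,\dots,U_k$ of $U$ conditioned on $p$. An outcome $(p,U_1,\dots,U_k)$ in which all pairs $(p,U_i)$ are bad has probability at most $10^{-k}\prod_i\mu(U_i)$. Outside the failure event of Lemma~\ref{lem:recover}, each $(U_1,\dots,U_k)$ occurs with at most two values of $p$. By Jensen's inequality,
\[
\Pr[(p,U)\text{ is bad}]^k\le\Pr[\text{all $k$ pairs are bad}]\le10^{-5}+2\cdot10^{-k}\le5^{-k}.
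\]
The pair $(u,u')$ has the same distribution as $(p,u)$. Hence each of the inequalities
\[
\mu(p,u,u')\ge\tfrac1{10}\,\mu(u,u')\,\mu(p)^{2/3},\qquad
\mu(u,u')\ge\tfrac1{10}\,\mu(u')\,\mu(u)^{5/6}
\]
fails with probability at most $1/5$. As $|X|\le\Delta$, each of $\mu(p),\mu(u),\mu(u')$ is below $1/(10\Delta)$ with probability at most $1/10$. By (B1) and (B2), we have $\mu(p,u,u')=1/(NM^3)$ except with probability $2\gamma$.

These failure probabilities add up to less than $1$, so some outcome avoids all of them. For this outcome
\[
\frac1{\Delta M^3}\ge\frac1{NM^3}\ge\frac{(10\Delta)^{-5/2}}{100}.
\]
Thus $M\le10^{3/2}\sqrt\Delta<40q^{3/2}$, which contradicts $M\ge q^{3/2}/\gamma$.
\end{proof}

\subsection{From edges to triangles}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
By Lemma~\ref{lem:hubs} we only need to count triangles with three light edges. Such a triangle contains no hub. For a non-hub $x\in X$, let $a_x$ and $a'_x$ be the numbers of light edges from $x$ to $Y$ and to $Z$. Lemma~\ref{lem:light} gives $\sum_xa_x=O(q^{9/2})$. We have $a_x\le q^{5/2}$, so by applying Lemma~\ref{lem:rich} to the nodes with $a_x\ge2q^2$ we get
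\[
\sum_xa_x^2\le2q^2\sum_xa_x+2\Delta q^{5/2}=O(q^{13/2}).
\]
The same bounds hold for $a'_x$. By (G2) and Observation~\ref{obs:mixing}, the number of triangles is at most
\[
\sum_x\Bigl(\frac{a_xa'_x}{q}+q\sqrt{a_xa'_x}\Bigr)=O(q^{11/2}).\qedhere
\]
\end{proof}

\section{Finding many octahedra}\label{sec:oct}

In this section and the next, we fix a sequence of collections $\TT$ that satisfies the assumptions of Theorem~\ref{thm:trade}. It is enough to prove the conclusion along a subsequence of every such sequence, so we pass to subsequences freely. ``With high probability'' means with probability $1-o(1)$.

Put $b=d^\eps$, and let $\Lambda=d^3b^{-4+\eta+o(1)}$ be the bound on anchored clusters. Some node lies in at least $d^{2-\eps}$ triangles, and these fit in an anchored cluster. Therefore
\begin{equation}\label{eq:eps}
1/\eps\ge3-\eta.
\end{equation}

\subsection{Uniform configurations}

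We need a convenient way to keep track of exponents. The device below is a variant of known ones; see the uniform partitions of~\cite{ANSTV} and the dimensions of~\cite{Hrushovski}. The use of conditionally independent copies follows Zhang and Yeung~\cite{ZY}.

A \emph{configuration} is a random tuple of a fixed number of nodes that always induces a connected subgraph of $G(\TT)$. We write subtuples by concatenation. For subtuples $A$ and $B$ in disjoint positions, with $B$ nonempty, the \emph{surprisal} $s(A|B)$ is the random variable $-\log_b\Pr[A\mid B]$, evaluated at the actual outcome. If for each value of $B$ we are given a set $F(B)$ of size at most $b^c$, then clearly
\begin{equation}\label{eq:support}
\Pr[A\in F(B)\text{ and }s(A|B)>c+\delta]\le b^{-\delta}.
\end{equation}
A configuration is \emph{uniform} if every $s(A|B)$ converges in probability to a constant $H(A|B)$.

\begin{lemma}\label{lem:uniform}
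Any configuration can be made uniform by conditioning on an event and passing to a subsequence. If finitely many given linear equations or weak inequalities between surprisals held up to $o(1)$ with high probability, we can ensure that they hold for the limits.
\end{lemma}

\begin{proof}
Given one node, the tuple has $d^{O(1)}$ possible values. By~\eqref{eq:support}, all surprisals are $O(1)$ with high probability. Take the event that this holds and that the given relations hold up to $o(1)$. Partition it by rounding all surprisals to multiples of $1/\log d$. Some class has probability $(\log d)^{-O(1)}$; condition on it.

Conditioning raises the probability of any value of any subtuple by a factor of at most $(\log d)^{O(1)}$. The values whose probability drops by a factor of more than $\log d$ have total new probability at most $1/\log d$. So with high probability all surprisals change by $o(1)$. Finally, pass to a subsequence on which the rounded values converge.
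\end{proof}

In a uniform configuration we measure everything relative to $d$ choices per node, by setting
\[
h(A|B)=H(A|B)-|A|/\eps,\qquad \MI(A;C|B)=h(A|B)-h(A|BC).
\]
Informally, given $B$ there are $d^{|A|}b^{h(A|B)}$ typical values of $A$. By~\eqref{eq:support}, adjacent nodes satisfy $h(u|v)\le0$.

The chain rule $h(AC|B)=h(C|B)+h(A|BC)$ is immediate. We also have $\MI(A;C|B)\ge0$ by Markov's inequality, since $\Pr[A|B]/\Pr[A|BC]$ has expectation at most $1$. Hence we can calculate with $h$ and $\MI$ as with conditional entropy and mutual information.

To \emph{copy $A$ over $B$}, we add a tuple $A^\circ$ drawn afresh from the distribution of $A$ given $B$, and then apply Lemma~\ref{lem:uniform}. All old values of $h$ are preserved, the tuple $A^\circ B$ has the same values as $AB$, and $\MI(A^\circ;C|B)=0$ for any old subtuple $C$. In all our uses the extended tuple stays connected.

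\subsection{Twins}

Two nodes of one part are \emph{twins} if more than $\Lambda/d$ edges form a triangle of $\TT$ with both of them. A node may be its own twin.

\begin{lemma}\label{lem:twins}
The following statements hold, also with the parts permuted.
\begin{enumerate}
\item[(a)] For each $x\in I$ there are at most $\Lambda$ triples $(x',y,z)$ such that $x'$ is a twin of $x$ and $xyz,x'yz\in\TT$.
\end{enumerate}
Moreover, let $xyz$ and $x'yz$ be triangles of $\TT$ in a uniform configuration.
\begin{enumerate}
\item[(b)] If $h(yz|x)\ge-1$ and $h(x'|xyz)>-3+\eta$, then with high probability $x$ and $x'$ are not twins.
\item[(c)] If with high probability $x$ and $x'$ are not twins, then $h(yz|xx')\le-4+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $d$ twins of $x$, together with the neighbors of $x$, would form an anchored cluster with more than $\Lambda$ triangles. So there are fewer than $d$ twins, and they all fit in one such cluster. This gives (a). In (b) we have $h(x'yz|x)>-4+\eta$, so the claim follows from (a) and~\eqref{eq:support}. Part (c) follows from~\eqref{eq:support} and the definition of twins.
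\end{proof}

\subsection{A random octahedron}

An \emph{octahedron} of a collection $\RR$ is a tuple $(x,y,z,x',y',z')\in(I\times J\times K)^2$ whose eight \emph{faces}, the elements of $\{x,x'\}\times\{y,y'\}\times\{z,z'\}$, all belong to $\RR$. Nodes may repeat.

\begin{lemma}\label{lem:oct}
There are constants $\sigma\ge0$, $\Phi\ge-5-\eta+5\sigma$, and $C_1,C_2,C_3$, and a uniform configuration that is an octahedron of $\TT$, such that:
\begin{enumerate}
\item[(a)] Every face $uvw$, in any order, satisfies $h(vw|u)\ge-1$ and $-1\le h(w|uv)\le-1+\sigma$.
\item[(b)] Any two opposite faces $t,t'$ satisfy $h(t'|t)=\Phi$.
\item[(c)] With $R=yy'zz'$ we have $h(x|R)=h(x'|R)=h(x|x'R)=h(x'|xR)=C_1$. The same holds for the pair $y,y'$ with $C_2$, and for the pair $z,z'$ with $C_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cleaning.} For each triangle, consider an edge of it that lies in the most triangles of $\TT$. Group the triangles by the type of this edge and by its number of triangles, up to a factor of $2$. After renaming the parts, the largest group $\TT_0$ has size $d^{-o(1)}|\TT|$ and comes with a number $\tau$ with the following property. Every edge of $G(\TT_0)$ lies in at most $2\tau$ triangles of $\TT$, and every $J$--$K$ edge of $G(\TT_0)$ lies in at least $\tau$. Since $|\TT_0|\le2\tau dn$ and $\tau\le d$, we may write $\tau=db^{-1+\sigma+o(1)}$ with $\sigma\ge0$.

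For a nonempty collection $\RR$, let $a(\RR)\in[1,d^3]$ be its number of octahedra divided by $|\RR|$. Let $\TT_{i+1}$ consist of the triangles of $\TT_i$ that are the face $xyz$ of at most $2a(\TT_i)$ octahedra of $\TT_i$. Then $|\TT_{i+1}|\ge|\TT_i|/2$. For some $i=O(\sqrt{\log d})$ we must have $a(\TT_{i+1})\ge2^{-\sqrt{\log d}}a(\TT_i)$; put $\RR=\TT_{i+1}$. Now $|\RR|=d^{-o(1)}|\TT|$, and each triangle is the face $xyz$ of at most $d^{o(1)}a(\RR)$ octahedra of $\RR$. By symmetry the same holds for the other seven faces.

\emph{Counting.} The graph $G(\RR)$ has at most $|\TT|/\tau$ edges between $J$ and $K$. By Cauchy--Schwarz, the number of tuples $(x,x',y,z)$ with $xyz,x'yz\in\RR$ is at least
\[
d^{-o(1)}\tau|\RR|\ge nd^3b^{-2-o(1)}.
\]
By Lemma~\ref{lem:twins}(a), at most $n\Lambda$ of them involve twins $x,x'$, which is a vanishing fraction.

For an ordered pair $\pi=(x,x')$ of non-twins, consider the bipartite graph of the edges $yz$ with $xyz,x'yz\in\RR$. We ignore $\pi$ if this graph is empty. Suppose that it has $e_\pi\le\Lambda/d$ edges, which cover $j_\pi$ nodes of $J$ and $k_\pi$ nodes of $K$. By counting paths of length two, $\sum_\pi j_\pi$ and $\sum_\pi k_\pi$ are at most $nd^2$. Two applications of Cauchy--Schwarz show that $\pi$ extends to at least $e_\pi^4/(j_\pi k_\pi)^2$ octahedra. H\"older's inequality now gives
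\[
a(\RR)\,|\RR|\ge\frac d\Lambda\sum_\pi\frac{e_\pi^5}{j_\pi^2k_\pi^2}
\ge\frac d\Lambda\cdot\frac{(\sum_\pi e_\pi)^5}{(nd^2)^4}
\ge\frac{d^{1-o(1)}}\Lambda\cdot\frac{\tau^5|\RR|^5}{(nd^2)^4}.
\]
Hence $a(\RR)\ge d^3b^{-5-\eta+5\sigma-o(1)}$. Define $\Phi$ by $a(\RR)=d^3b^{\Phi+o(1)}$.

\emph{Sampling.} Pick an octahedron of $\RR$ uniformly at random. Each value of a face has probability at most $d^{o(1)}/|\RR|$. With high probability, the faces, edges, and nodes that we see have probabilities at least $d^{-o(1)}/|\RR|$, $d^{-o(1)}/(dn)$, and $d^{-o(1)}/n$, respectively, by counting their possible values. This gives (b) and the lower bounds in (a) for the surprisals, up to $o(1)$. The upper bound in (a) follows from~\eqref{eq:support}, as an edge lies in at most $2\tau$ triangles. Given $R$, the nodes $x$ and $x'$ are independent and uniform on the same set, which gives (c). Now apply Lemma~\ref{lem:uniform}.
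\end{proof}

From now on $t=xyz$ and $t'=x'y'z'$. We measure the dependence inside $t'$ by
\[
D_1=\MI(y';z'|tx'),\qquad D_2=\MI(x';z'|ty'),\qquad D_3=\MI(x';y'|tz').
\]
For a random octahedron of $\Gamma$, the six nodes are incident to a common line, and $C_i=-2$, $D_i=0$. The next lemma says that our octahedron is not far from this.

\begin{lemma}\label{lem:profile}
We have $\sigma\le\eta/2$, and for all $i\ne j$,
\[
-2-2\eta\le C_i\le-2+2\eta,\qquad C_i+C_j\le-4+\eta.
\]
After exchanging some primed and unprimed nodes, we also have $D_1+D_2+D_3\le3\eta$.
\end{lemma}

\begin{proof}
Call an opposite pair, such as $y,y'$, \emph{separated} if with high probability its nodes are not twins. Since $h(y'|yz')\le0$, we have
\[
h(x|yy'z')\ge h(xy'|yz')\ge-1+h(y'|xyz').
\]
The chain rule from the face $xyz'$ gives $\Phi=h(y'|xyz')+h(z|xyy'z')+C_1$. Therefore
\[
h(xz|yy')\ge h(x|yy'z')+h(z|xyy'z')\ge\Phi-C_1-1.
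\]
If $y,y'$ is separated, Lemma~\ref{lem:twins}(c) now gives $C_1\ge-2-2\eta$. Then $h(x'|t)\ge C_1>-3+\eta$, so $x,x'$ is separated by Lemma~\ref{lem:twins}(b). The same implication holds for any two parts. One of $h(x'|t)$, $h(y'|t)$, $h(z'|t)$ is at least $\Phi/3>-3+\eta$, so at least one pair is separated. Hence all three are, and $C_i\ge-2-2\eta$ for all $i$.

Next write $g(A)=h(A|xx')$ and $F=g(yy'zz')$. Each of $g(yz)$, $g(y'z)$, $g(yz')$, $g(y'z')$ is at most $-4+\eta$; let $\bar g$ be their average. We have
\[
-4-\eta+4\sigma\le\Phi-h(x'|t)=F-g(yz)\le g(y'z')\le-4+\eta,
\]
and likewise for the other three edges. Thus $\sigma\le\eta/2$ and $F-\bar g\ge-4-\eta$. Also,
\begin{equation}\label{eq:D}
0\le D_1=F-g(yz)-C_2-C_3,
\end{equation}
so $C_2+C_3\le-4+\eta$.

Submodularity gives $g(yy'z)+g(z)\le g(yz)+g(y'z)$, and the same with $z'$ in place of $z$. Add these two inequalities, and use $g(yy'z)=g(yy'z')=F-C_3$ and $g(z)+g(z')\ge g(zz')=F-2C_2$. We obtain
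\[
C_2+C_3\ge\tfrac32(F-\bar g)-\tfrac12\bar g\ge-4-2\eta.
\]
By symmetry all sums $C_i+C_j$ lie in $[-4-2\eta,\,-4+\eta]$, and this implies $C_i\le-2+2\eta$.

Finally, average~\eqref{eq:D} over the eight ways of choosing which face is called $t$. The result is at most
\[
(F-\bar g)-\tfrac32(F-\bar g)+\tfrac12\bar g\le\eta.
\]
The same holds for $D_2$ and $D_3$, so some choice has $D_1+D_2+D_3\le3\eta$.
\end{proof}

\section{From octahedra to a cluster}\label{sec:cluster}

The conclusions of Lemmas~\ref{lem:oct} and~\ref{lem:profile} are symmetric in the three parts. We rename the parts so that $D_1\ge D_2,D_3$. We also write $t'=v_1v_2v_3$, and we treat $t'$ as a set of three positions.

\subsection{A substitute for the line}

Let $t^\circ$ be a copy of $t$ over $t'$. Then let $x^\circ$ be a copy of $x'$ over $t^\circ y'z'$. The tuple $W=t^\circ x^\circ$ will play the role of $\ell_0$ in Observation~\ref{obs:example}. Both $t^\circ x'y'z'$ and $t^\circ x^\circ y'z'$ have the same values of $h$ as $tt'$. Together with the independence of the copies, this gives
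\begin{gather}
\MI(t;W|t')=0,\label{eq:markov}\\
h(z'|W)=C_3+D_1,\qquad h(y'|z'W)=C_2,\qquad h(x'|y'z'W)=C_1.\label{eq:order}
\end{gather}

Define $\kappa_i$ by $h(v_i\,|\,(t'\setminus v_i)W)=C_i-\kappa_i$. Then $\kappa_1=0$, and
\[
0\le\kappa_2=\MI(x';y'|z't^\circ x^\circ)\le\MI(x';y'x^\circ|z't^\circ)=\MI(x';y'|z't^\circ)=D_3.
\]
In the same way $0\le\kappa_3\le D_2$. Put $D=D_1+\kappa_2+\kappa_3$. Then
\begin{equation}\label{eq:kappa}
D\le3\eta,\qquad\kappa_i\le D/2,\qquad h(t'|W)=D+\sum_i(C_i-\kappa_i).
\end{equation}

In Observation~\ref{obs:example}, the triangle $t$ and the line determined $t'$, so that no triangle was counted twice. The following lemma is the general form of this step.

\begin{lemma}\label{lem:info}
Let $U$ consist of $W$ and any subset of $t'\setminus v_i$. Then
\[
\MI(t;v_i|U)\ge\min\{\,h(v_i|U)+3-\eta,\ -1-2\eta-C_i\,\}.
\]
\end{lemma}

\begin{proof}
We take $v_i=x'$; the other cases are the same. Let $\theta=\MI(yz;x'|U)\le\MI(t;x'|U)$. We may assume that $\theta<h(x'|U)+3-\eta$. Let $x^*$ be a copy of $x'$ over $yzU$. Then
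\[
h(x^*|x'yz)\ge h(x^*|x'yzU)=h(x'|U)-\theta>-3+\eta,
\]
so Lemma~\ref{lem:twins}(b) and (c) give $h(yz|x'x^*)\le-4+\eta$. On the other hand,
\[
\MI(yz;x^*|x'U)\le h(x^*|U)-h(x^*|yzU)=\theta,
\]
and~\eqref{eq:markov} gives $h(yz|x'U)\ge h(yz|t'W)=h(yz|t')=\Phi-C_1$. Hence
\[
-4+\eta\ge h(yz|x'x^*U)\ge\Phi-C_1-\theta.
\]
As $\Phi\ge-5-\eta$, we get $\theta\ge-1-2\eta-C_1$.
\end{proof}

\subsection{Choosing the sampling rates}

We will select the nodes of the $i$th part with probability $b^{-\rho_i}$, where
\[
r=\frac{1-\sigma-D}{2},\qquad\rho_i=H(v_i\,|\,(t'\setminus v_i)W)-r.
\]
By Lemma~\ref{lem:profile} and~\eqref{eq:kappa} we have $r>0$. Using also~\eqref{eq:eps},
\[
\rho_i\ge(3-\eta)+(-2-2\eta)-D/2-r\ge\tfrac12-3\eta>0,
\]
so these are valid probabilities. For $S\subseteq t'$ define
\[
e(S)=H(S|W)-\sum_{v_i\in S}\rho_i,\qquad f(S)=e(S)+\MI(t;t'\setminus S\,|\,SW).
\]
Informally, about $b^{e(S)}$ values of $S$ are selected. By~\eqref{eq:kappa} and the chain rule, $e(\emptyset)=0$ and
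\begin{equation}\label{eq:e}
e(S)=
\begin{cases}
r+\MI(S;t'\setminus S|W)&\text{if }|S|=1,\\
D+2r=1-\sigma&\text{if }|S|=2,\\
D+3r=1-\sigma+r&\text{if }|S|=3.
\end{cases}
\end{equation}
In particular, $e(S)\ge0$ for all $S$.

\begin{lemma}\label{lem:f}
For every $S\subseteq t'$ we have $f(S)\ge\frac32(1-\eta-\sigma)$.
\end{lemma}

\begin{proof}
For $|S|=3$ this follows from~\eqref{eq:e} and $D\le3\eta$. For the other cases, Lemma~\ref{lem:profile} gives
\[
C_i+3-\eta\ge1-3\eta,\qquad-1-2\eta-C_i\ge1-4\eta,
\]
and two terms of the second kind with different indices add up to at least $2-5\eta$. So the numbers $m_i=\min\{C_i+3-\eta,\,-1-2\eta-C_i\}$ satisfy $m_i\ge1-4\eta$ and $m_i+m_j\ge2-7\eta$ for $i\ne j$.

If $|S|=2$, then Lemma~\ref{lem:info} and $\kappa_i\le\frac32\eta$ give $f(S)\ge2-\sigma-\frac92\eta$.

If $|S|\le1$, go through $t'\setminus S$ in the order $z',y',x'$. Let $v_i$ be the current node, and let $P$ consist of the earlier nodes of $t'\setminus S$. By~\eqref{eq:order} we have $h(v_i|PW)\ge C_i$. Hence Lemma~\ref{lem:info} gives
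\[
\MI(t;v_i|PSW)\ge m_i-\MI(v_i;S|PW).
\]
The subtracted terms add up to $\MI(S;t'\setminus S|W)$, so by~\eqref{eq:e},
\[
f(S)\ge|S|\,r+\sum_{v_i\notin S}m_i.
\]
This is at least $\frac52-\frac{17}2\eta-\frac12\sigma$ if $|S|=1$, and at least $3-12\eta$ if $S=\emptyset$. In each case the claim follows from $\eta\le1/7$.
\end{proof}

\subsection{Collecting the opposite faces}

\begin{lemma}\label{lem:collect}
Let $f_0=\min_Sf(S)$. Some cluster contains at least $d^3b^{\Phi+f_0-o(1)}$ triangles of $\TT$.
\end{lemma}

\begin{proof}
Fix a value of $W$ such that, with conditional probability at least $1/2$, all surprisals are within $o(1)$ of their limits. Let $\mathcal{O}$ be the set of octahedra $(t,t')$ for which this happens. Then $|\mathcal{O}|\ge b^{H(tt'|W)-o(1)}$. Moreover, for disjoint subtuples $A$ and $B$ of $tt'$, each value of $B$ occurs in $\mathcal{O}$ with at most $b^{H(A|BW)+o(1)}$ values of $A$.

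Select the nodes of $I$, $J$, and $K$ independently with probabilities $b^{-\rho_1}$, $b^{-\rho_2}$, and $b^{-\rho_3}$. An element $(t,t')$ of $\mathcal{O}$ \emph{survives} if all three nodes of $t'$ are selected. By~\eqref{eq:markov}, the expected number of survivors is at least $d^3b^{\Phi+e(t')-o(1)}$.

Condition on the survival of a fixed $o\in\mathcal{O}$. We bound two expectations.

\emph{The number of values of $x$ among the survivors.} It is enough to count the values of $xy'z'$ in $\mathcal{O}$ for which $y'$ and $z'$ are selected. Group them by the set $S\subseteq\{y',z'\}$ of positions in which they agree with $o$. The expected count for one group is at most
\[
b^{e(y'z')-e(S)+H(x|y'z')+o(1)}\le b^{(1-\sigma)+(1/\eps-1+\sigma)+o(1)}=d^{1+o(1)}.
\]
The same bound holds for the values of $y$ and of $z$.

\emph{The number of survivors with the same face $t$ as $o$.} Group them by the set $S\subseteq t'$ of positions in which they agree with $o$. We have
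\[
H(t'\setminus S\,|\,tSW)-\sum_{v_i\notin S}\rho_i=e(t')-f(S),
\]
so the expected count is at most $b^{e(t')-f_0+o(1)}$.

Call a survivor \emph{good} if these four counts are at most $8$ times the bounds on their conditional expectations. By Markov's inequality, each survivor is good with conditional probability at least $1/2$. So some selection has at least $d^3b^{\Phi+e(t')-o(1)}$ good survivors. Their faces $t$ use at most $d^{1+o(1)}$ nodes per part, and at least $d^3b^{\Phi+f_0-o(1)}$ of these faces are distinct. Split the nodes of each part into $d^{o(1)}$ sets of size at most $d$, and take the best of the resulting $d^{o(1)}$ clusters.
\end{proof}

\section{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a prime $q$ between $d^\eps/32$ and $d^\eps/16$. As $\eps\le1/3$, we have $\Delta\le d$. Put $m=\lfloor d/\Delta\rfloor$, so that $d/2\le m\Delta\le d$. Replace each node of $\Gamma$ by $m$ clones, and each edge by a complete bipartite graph. The result has $m\Delta(q^3+1)\le d^{1+3\eps}$ nodes per part. Our instance consists of as many disjoint copies of it as will fit, together with isolated nodes.

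At least $n/2$ nodes of $I$ are not isolated, and each of them lies in
\[
m^2\Delta(q^2+q+1)\ge\frac{(m\Delta)^2}{q+1}\ge\frac{d^2}{8q}\ge2d^{2-\eps}
\]
triangles. So the instance has enough triangles.

We next check that Lemma~\ref{lem:gamma} also holds in a disjoint union of copies of $\Gamma$. Take a set with at most $\Delta$ nodes per part, and map each copy onto $\Gamma$ by an independent uniformly random part-preserving automorphism. By (G1), a given node of the set collides with another one with probability at most $1/(q^3+1)$. Hence for some choice of the maps at least half of the triangles have distinct images, and Lemma~\ref{lem:gamma} applies to the image. Allowing $2\Delta$ nodes per part costs another factor of $8$.

Now consider a cluster in our instance. Give each original node a weight in $[0,1]$, namely the fraction of its clones that are in the cluster. The weights in each part add up to at most $d/m\le2\Delta$. The number of triangles is linear in the weights of each part separately, so under these constraints it is maximized by weights in $\{0,1\}$. It is therefore
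\[
O(m^3q^{11/2})=O(d^3q^{-7/2})=O(d^{3-7\eps/2}).
\]

Finally, consider a cluster anchored at a clone of $v$. The clones of $v$ lie in $O(m^3q^5)$ triangles in total. By (G3), every other node of the same part lies in at most $m^2(q+1)^2$ triangles of the cluster. The total is $O(m^3q^5)=O(d^{3-4\eps})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Apply Lemma~\ref{lem:collect}. By Lemmas~\ref{lem:oct} and~\ref{lem:f},
\[
\Phi+f_0\ge-5-\eta+5\sigma+\tfrac32(1-\eta-\sigma)\ge-\frac{7+5\eta}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\eta=1/7$ we have $4-\eta=(7+5\eta)/2=27/7$. Either some anchored cluster already contains $d^{3-27\eps/7}$ triangles, or Theorem~\ref{thm:trade} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Use Theorem~\ref{thm:lower} with $\eps=2(2-\lambda)/7\le2/7$. If the second phase gets at least half of the triangles, its cost is $\Omega(d^{2-\eps})$. Otherwise the layers cover at least $d^{2-\eps}n/2$ triangles. Each layer covers $O(d^{2-7\eps/2}n)$ of them, so $L=\Omega(d^{5\eps/2})$, and the cost is $\Omega(d^{\lambda+5\eps/2})$. Both exponents equal $(10+2\lambda)/7$.
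\end{proof}

\end{document}
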